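# ROBUST TRANSFER FROM SECOND- TO FIRST-PRICE AUCTIONS WITHOUT INDEPENDENCE: A SHARP CONVERSE TO THE LINKAGE PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what second-price data guarantee about a first-price auction when the dependence among bidders is unknown. Let $W$ and $R_A$ be the expected highest bid and the expected price in the second-price auction, and let $R_B$ be first-price revenue. For the symmetric equilibria of the symmetric affiliated model, the linkage principle of Milgrom and Weber gives $R_B\le R_A$. We prove the converse $R_B\ge W\Psi(R_A/W)$ for an explicit function $\Psi$ and any number of bidders. In particular, $R_B\ge R_A/(2+\log(W/R_A))$ and $R_A-R_B\le0.228\,W$. With two bidders, $\Psi$ is best possible at every point. With any number of bidders, it is best possible asymptotically as $R_A/W\to0$, so the logarithm cannot be removed. For heterogeneous bidders with private values and arbitrary correlation and information, we prove the sharp bound $R_B\ge W-\sqrt{W^2-R_A^2}$ for every equilibrium.

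## 1. Introduction

This paper asks how much of what is learned in a second-price auction carries over to a first-price auction when bidders' values are dependent.

The question comes from the transfer learning problem of Si, Gultekin, Blanchet and Flores [11]. Similar ad impressions are sold in two exchanges. Exchange A runs a second-price auction, whose records are informative about the competition. Exchange B runs a first-price auction, whose records are not. The nominal transfer policy in [11] bids in Exchange B the average price that a winner with the same value pays in Exchange A. That paper protects the policy against errors in the distribution of the highest competing value, but it assumes that this value is independent of the bidder's own.

Independence is doubtful here, since an impression that appeals to one advertiser tends to appeal to others. Milgrom and Weber [9] identified the direction of the resulting error. With symmetric bidders and affiliated signals, the transfer policy bids above the first-price equilibrium, and the second-price auction raises at least as much revenue as the first-price auction. Their linkage principle does not say how large the difference can be. That is the quantity needed by anyone who forecasts one exchange from the other.

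Our first contribution is a sharp bound on this difference. It uses only two averages from Exchange A: the highest bid $W$ and the price $R_A$. For any number of symmetric bidders with affiliated signals, and with private or interdependent values, first-price revenue in the symmetric equilibrium satisfies
$$W\,\Psi(R_A/W)\le R_B\le R_A,\qquad \Psi(\varepsilon)\sim\frac{2\varepsilon}{\log(1/\varepsilon)}\quad(\varepsilon\to0).$$
The function $\Psi$ is explicit. It follows that the gap $R_A-R_B$, which is also the mean error of the transfer policy, never exceeds $0.228\,W$.

Our second contribution is to construct the worst-case markets. They have private values that are independent given a hidden binary state. With two bidders they approach every point allowed by the displayed inequalities. With any number of bidders they match the lower bound asymptotically as $R_A/W\to0$. Thus first-price revenue can be an arbitrarily small fraction of second-price revenue, but only if $R_A/W$ is exponentially small in the reciprocal of that fraction.

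Finally, we drop both symmetry and affiliation. For private values, every first-price equilibrium under every information structure satisfies $R_B\ge W-\sqrt{W^2-R_A^2}$, and this is sharp. The bound was known for binary values [4], and we prove it for all value distributions. When $\varepsilon=R_A/W$ is small, the guaranteed fraction of second-price revenue is therefore $1$ for symmetric independent bidders, about $2/\log(1/\varepsilon)$ for symmetric affiliated bidders, and about $\varepsilon/2$ for general private values.

Section 2 sets up the model, and Section 3 gives the results under affiliation. Section 4 relates them to earlier work, and Section 5 illustrates them. Section 6 treats heterogeneous bidders, and Section 7 lists open questions.

## 2. Preliminaries and Assumptions

One item is sold to $n\ge2$ risk-neutral bidders, by second price in Exchange A and by first price in Exchange B. There is no reserve price (but see Remark 3). Bidders know the joint distribution. The ambiguity belongs to the analyst, who sees only summaries of Exchange A.

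Bidder $i$ observes a signal $X_i$. We write $Y=\max_{j\ne1}X_j$, and $X_{(1)}\ge X_{(2)}$ for the two highest signals. The following is the model of [9], with standard regularity conditions.

**Assumption 1.**

1. *The signals have a symmetric, continuous, strictly positive density $f$ on $[\underline x,\overline x]^n$.*
2. *The signals are affiliated: $f(\mathbf x\vee\mathbf x')f(\mathbf x\wedge\mathbf x')\ge f(\mathbf x)f(\mathbf x')$.*
3. *Values are symmetric across bidders. The expected value $v(x,y)$ of bidder 1 given $X_1=x$ and $Y=y$ is nonnegative, continuous, strictly increasing in $x$ and nondecreasing in $y$.*

Values are *private* if each bidder's value is a function of her own signal. The joint density of $(X_1,Y)$ is
$$g(x,y)=(n-1)\int_{[\underline x,y]^{n-2}}f(x,y,\mathbf z)\,\mathrm d\mathbf z. \tag{1}$$
Define
$$G(x,y)=\int_{\underline x}^y g(x,z)\,\mathrm dz,\qquad h(x)=\frac{g(x,x)}{G(x,x)},\qquad L(t\mid x)=\exp\Big(-\int_t^xh\Big).$$
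The density of $X_{(1)}$ is $nG(x,x)$. We use the following facts from [9, Theorems 2, 4, 6, 14 and 15].

**Proposition 1** (Milgrom and Weber). *Under Assumption 1:*

1. *$g(x,y)g(x',y')\ge g(x,y')g(x',y)$ whenever $x'\le x$ and $y'\le y$.*
2. *The symmetric equilibrium bids in Exchanges A and B are, respectively,*
$$\beta(x)=v(x,x),\qquad b(x)=\beta(\underline x)+\int_{\underline x}^x\big(1-L(t\mid x)\big)\,\mathrm d\beta(t). \tag{2}$$
3. *$b(x)\le b_{\rm tr}(x):=E[\beta(Y)\mid X_1=x,\ Y<x]$.*

Part 3 holds because part 1 gives $h(y)\le g(x,y)/G(x,y)$ for $y\le x$, and hence $L(t\mid x)\ge G(x,t)/G(x,x)$.

We call $b_{\rm tr}$ the *transfer policy*. With independent private values it equals $b$ and is the nominal policy of [11]. Throughout,
$$W=E\beta(X_{(1)}),\qquad R_A=E\beta(X_{(2)})=Eb_{\rm tr}(X_{(1)}),\qquad R_B=Eb(X_{(1)}).$$
Part 3 gives the linkage principle $R_B\le R_A$. For $k=1,2$, let $S_k(u)$ be the probability that the $k$-th highest bid in Exchange A exceeds $u$.

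## 3. Robust Transfer under Affiliation

### 3.1. A Converse to the Linkage Principle

For $\tau>1$, put
$$c(\tau)=\frac{e^{-\tau}}{\tau-1},\qquad s(\tau)=\frac{2\tau-1}{\tau^2}\,\big(1+c(\tau)\big),$$
and define
$$\Psi(\varepsilon)=\sup_{\tau>1}\{s(\tau)\varepsilon-c(\tau)\},\qquad 0\le\varepsilon\le1. \tag{3}$$
This function is convex and nondecreasing, with $\Psi(0)=0$. Also $\Psi(1)=1$, because $s-c\le1$ and $s-c\to1$ as $\tau\downarrow1$.

**Theorem 1.** *Under Assumption 1, for every $n\ge2$,*
$$R_B\ \ge\ \int_0^\infty S_1(u)\,\Psi\!\left(\frac{S_2(u)}{S_1(u)}\right)\mathrm du\ \ge\ W\,\Psi\!\left(\frac{R_A}{W}\right),$$
*where the integrand is zero when $S_1(u)=0$.*

We prove the theorem one signal threshold at a time, using two lemmas. The first turns affiliation into a differential inequality in which $n$ plays no essential role.

**Lemma 1.** *Fix $t\in(\underline x,\overline x)$ and let $M(x)=P(t<X_{(2)}\le X_{(1)}\le x)$. Then, for $x\in(t,\overline x]$,*
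$$0\le M'(x)\le nG(x,x),\qquad M'(x)^2\le 2n\,g(x,x)\,M(x).$$

*Proof.* We have $M(x)=n\int_t^x\int_t^yg(y,z)\,\mathrm dz\,\mathrm dy$. Hence $M'(x)=n\int_t^xg(x,z)\,\mathrm dz$, which gives the first claim.

Let $t<z<y<x$. By (1) and the symmetry of $f$, the quantities $g(x,y)$ and $g(y,x)$ integrate the same function, and the second does so over a region at least as large. So $g(x,y)\le g(y,x)$. Proposition 1.1 now gives
$$g(x,y)\,g(x,z)\le g(y,x)\,g(x,z)\le g(x,x)\,g(y,z).$$
Integrating over $t<z<y<x$ yields $\frac12(M'(x)/n)^2\le g(x,x)M(x)/n$. □

The second lemma solves the control problem that these inequalities define. For $\tau>1$, write
$$\omega=1-\frac1\tau,\qquad \kappa=\frac1{1+c(\tau)},$$
and note that $s(\tau)=(1-\omega^2)/\kappa$.

**Lemma 2.** *Let $a$ and $h$ be positive and continuous on $[t_0,t_1]$. Let $w$ be continuous and nondecreasing on $[t_0,t_1]$ and continuously differentiable on $(t_0,t_1]$, with $w(t_0)=0$ and $w(t_1)=1$. Suppose that*
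$$ww'\le a,\qquad (w')^2\le ah. \tag{4}$$
*Then, for every $\tau>1$, the function $q(x)=\kappa\exp(-\int_{t_0}^xh)$ satisfies*
$$\int_{t_0}^{t_1}a\,(1-q)\,\mathrm dx\ \ge\ \frac{1-\omega^2}{2}. \tag{5}$$

*Proof.* The function $w-q$ is continuous and strictly increasing. It is negative at $t_0$ and positive at $t_1$. Let $x^*$ be its zero, and put $\theta=w(x^*)=q(x^*)\in(0,\kappa)$.

*Step 1: the interval $[t_0,x^*]$.* Since $q'=-hq$,
$$\int_{t_0}^{x^*}\frac{h}{1-q}\,\mathrm dx=\log\frac{\kappa}{1-\kappa}-\log\frac{\theta}{1-\theta}=:D(\theta)>0.$$
By (4) and the Cauchy–Schwarz inequality,
$$\theta^2\le\Big(\int_{t_0}^{x^*}\sqrt{ah}\,\mathrm dx\Big)^2\le D(\theta)\int_{t_0}^{x^*}a(1-q)\,\mathrm dx. \tag{6}$$

*Step 2: the interval $[x^*,t_1]$.* Let $V=\frac12(1-w^2)-qw(1-w)$. Using $q'=-hq$ and $h\ge(w')^2/a$,
$$\begin{aligned}V'+a(1-q)&\ge-(w+q-2qw)\,w'+qw(1-w)\frac{(w')^2}{a}+a(1-q)\\&=\frac{(a-ww')\,\big(a(1-q)-q(1-w)w'\big)}{a}.\end{aligned}$$
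The first factor in the numerator is nonnegative by (4). The second is at least $w'(w-q)$, again by (4), and $w\ge q$ on this interval. Since $V(t_1)=0$, we obtain
$$\int_{x^*}^{t_1}a(1-q)\,\mathrm dx\ge V(x^*)=\frac{1-\theta^2}{2}-\theta^2(1-\theta). \tag{7}$$

*Step 3: minimizing over $\theta$.* By (6) and (7), the integral in (5) is at least
$$\phi(\theta)=\frac{\theta^2}{D(\theta)}+\frac{1-\theta^2}{2}-\theta^2(1-\theta).$$
Put $\xi=\theta/D(\theta)$ and $\zeta=\theta(1-\theta)$. Since $D'=-1/\zeta$,
$$\phi'(\theta)=2\xi+\frac{\xi^2}{\zeta}-3\zeta=\frac{(\xi-\zeta)(\xi+3\zeta)}{\zeta}.$$
Thus $\phi'$ has the sign of $1/(1-\theta)-D(\theta)$, which is strictly increasing in $\theta$. We have $\kappa/(1-\kappa)=(\tau-1)e^\tau$ and $\omega/(1-\omega)=\tau-1$. So $\omega<\kappa$ and $D(\omega)=\tau=1/(1-\omega)$. Hence $\phi$ is minimized at $\omega$, where it equals $(1-\omega^2)/2$. □

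Appendix A.1 completes the proof of Theorem 1.

### 3.2. Worst-Case Markets

**Definition 1** (Transfer set). *The transfer set $\mathcal T_n$ is the closure of the set of pairs $(R_A/W,\ R_B/W)$ generated by $n$-bidder markets that satisfy Assumption 1.*

**Theorem 2.**

1. *$\mathcal T_2=\{(\varepsilon,y):0\le\varepsilon\le1,\ \Psi(\varepsilon)\le y\le\varepsilon\}$.*
2. *As $\varepsilon\downarrow0$, $\Psi(\varepsilon)\sim2\varepsilon/\log(1/\varepsilon)$. As $\varepsilon\uparrow1$, $1-\Psi(\varepsilon)\sim(2/e)\sqrt{1-\varepsilon}$.*
3. *For every $n\ge2$, there are points $(\varepsilon_k,y_k)\in\mathcal T_n$ with $\varepsilon_k\downarrow0$ and $y_k/\Psi(\varepsilon_k)\to1$.*

*Parts 1 and 3 remain true if only private values that are i.i.d. conditional on a binary state are allowed.*

The proof is in Appendix A.2. In the worst-case markets, a hidden state determines whether an impression is contested. All serious bidders have almost the same value, but the odds they assign to facing a serious rival range over many orders of magnitude. In Exchange A these beliefs do not affect bids. In Exchange B, a bidder's bid responds mainly to rivals whose beliefs are of the same order as her own. There are about $\log(1/\varepsilon)$ such orders, and this produces the logarithm.

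**Remark 1.** In these markets most impressions are nearly worthless to every bidder. The bounds are sharp relative to $W$. We do not claim that they are sharp relative to the largest possible value.

### 3.3. The Error of the Transfer Policy

Let $\tau_*=1.7570\ldots$ be the unique root in $(1,\infty)$ of $(2\tau-1)e^{-\tau}=(\tau-1)^3$. Put $c_*=c(\tau_*)=0.2279\ldots$.

**Corollary 1.** *Under Assumption 1,*
$$R_B\ge\frac{R_A}{2+\log(W/R_A)}\qquad\text{and}\qquad E\big|b_{\rm tr}(X_{(1)})-b(X_{(1)})\big|=R_A-R_B\le c_*W.$$
*For $n=2$, the constant $c_*$ cannot be lowered.*

*Proof.* Let $\varepsilon=R_A/W$ and take $\tau=2+\log(1/\varepsilon)$ in (3). Then
$$\frac{\Psi(\varepsilon)}{\varepsilon}\ge\frac{2\tau-1}{\tau^2}-\frac{e^{-2}}{\tau-1}\ge\frac1\tau,$$
because $(1-1/\tau)^2\ge1/4>e^{-2}$. This proves the first claim.

The equality in the second claim follows from Proposition 1.3. The equation defining $\tau_*$ is equivalent to $s(\tau_*)=1$, so Theorem 1 gives $R_B\ge R_A-c_*W$. Appendix A.2 shows that every line $y=s(\tau)\varepsilon-c(\tau)$ meets $\mathcal T_2$, which gives sharpness. □

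The bound also tolerates the distribution shift between exchanges that is considered in [11].

**Corollary 2.** *Let the target market satisfy Assumption 1. Suppose that the laws of its highest and second-highest second-price bids are each within Wasserstein-1 distance $\delta$ of estimated laws with means $\hat W$ and $\hat R$. Then*
$$R_B\ge(\hat W+\delta)\,\Psi\!\left(\frac{(\hat R-\delta)_+}{\hat W+\delta}\right).$$

*Proof.* We have $W\le\hat W+\delta$ and $R_A\ge(\hat R-\delta)_+$. Insert these into $R_B\ge s(\tau)R_A-c(\tau)W$ and maximize over $\tau$. □

**Remark 2.** Corollary 1 also bounds the value of transparency. Suppose values are private, and the seller discloses a signal conditional on which Assumption 1 still holds. Disclosure leaves $R_A$ unchanged, and first-price revenue stays at most $R_A$. So the seller gains at most $c_*W$. In the markets of Theorem 2, disclosing the state restores independence and gains exactly $R_A-R_B$. Hence $c_*$ is sharp here too when $n=2$.

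## 4. Connections with Existing Literature

With symmetric independent signals the two auctions raise the same revenue [10]. Milgrom and Weber [9] proved $R_B\le R_A$ under affiliation. De Castro [6] examines how this ranking depends on the notion of positive dependence. The size of the gap has been computed in parametric models, for example in [1]. We know of no earlier lower bound on $R_B/R_A$ that holds throughout the affiliated model.

Bergemann, Brooks and Morris [2] find the least first-price revenue over all information structures, for a given symmetric distribution of values, when bidders need not know their own values. In [3] they show that, within the symmetric affiliated model, the standard auctions have the same worst-case revenue for a given value distribution. That result compares the two infima. Theorem 1 compares the two revenues within each market.

The closest precedent for Section 6 is [4]; see also the discussion of known values in [2]. The search model of [4], which builds on Burdett and Judd [5], is a first-price auction with binary private values and an arbitrary information structure. For such values, our lower bound (8) is their bound on the expected price, and Example 2 is a version of their construction. Our proof uses the uniform upward deviations of [2, 4], which also appear in Feldman, Lucier and Nisan [7]. The new step is a family of these deviations, indexed by the bidder's value, that works for all value distributions and for inefficient equilibria. The upper bound (9) is a direct application of the randomized deviation of Syrgkanis and Tardos [12]. We include it to complete the range of possible revenues.

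Among recent papers, Trivedi et al. [13] obtain welfare guarantees by bounding how far the winning bid can fall below a level that several values usually exceed. The preprints [14, 15] bound the revenue shortfall of approximate correlated equilibria when values are fixed. Neither line of work gives the comparisons proved here.

Finally, the bidders in [11] are ambiguity averse, whereas ours are Bayesian. We use robustness to bound the analyst's transfer error, and we make no claim about maxmin equilibria.

## 5. Examples and Numerical Illustration

The graph of $\Psi$ has a closed parametric form, given in (12). Table 1 lists the fraction of second-price revenue that is guaranteed in Exchange B.

| $\tau$ | $R_A/W$ | Symmetric affiliated bidders (Theorem 1) | General private values (Theorem 3) |
|---|---|---|---|
| 1.25 | 0.947 | 0.850 | 0.717 |
| 1.5 | 0.827 | 0.746 | 0.530 |
| $\tau_*$ | 0.684 | 0.667 | 0.395 |
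| 2 | 0.556 | 0.608 | 0.304 |
| 3 | 0.216 | 0.454 | 0.109 |
| 5 | 0.032 | 0.309 | 0.016 |

Table 1: Lower bounds on $R_B/R_A$. Both columns are sharp for two bidders.

In the next two examples, bidders may exit, and a bidder with value $0$ does so. For $\sigma\in(0,1)$, let $\Gamma_\sigma$ be the law with distribution function $\sigma/(1-x)$ on $[0,1-\sigma]$. It has an atom of mass $\sigma$ at zero. Against a rival bid with this law, a bidder with value $1$ earns $\sigma$ from each bid in $(0,1-\sigma]$ and no more from any other bid.

**Example 1** (Symmetry is needed for Theorem 1). Bidder 1 has value $1$. Bidder 2 has value $1$ with probability $\varepsilon$ and value $0$ otherwise. It is an equilibrium for both bids to have law $\Gamma_{1-\varepsilon}$, where bidder 2's atom represents exit. The bidders' total surplus is $(1+\varepsilon)(1-\varepsilon)$. Hence $W=1$, $R_A=\varepsilon$ and $R_B=\varepsilon^2$, although the values are independent.

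**Example 2** (The worst case for private values [4]). Consider the following measure on states, normalized by its total mass $1+\sigma^2$.

- Both values are $1$, and the bidders are privately told bids drawn from $\Gamma_\sigma\otimes\Gamma_\sigma$ with the point $(0,0)$ removed. This part has mass $1-\sigma^2$.
- With mass $\sigma^2$ for each $i$, only bidder $i$ has value $1$, and she is told to bid $0$.

Whatever she is told, a bidder with value $1$ faces the law $\Gamma_\sigma$. If she is told $0$, the atom represents her rival's exit. So obeying is an equilibrium, and each recommendation earns $\sigma$. Each bidder has value $1$ on a set of mass $1$. Therefore
$$W=1,\qquad R_A=\frac{1-\sigma^2}{1+\sigma^2},\qquad R_B=1-\frac{2\sigma}{1+\sigma^2}=1-\sqrt{1-R_A^2}.$$

## 6. Discussions on Heterogeneous Agents

Without symmetry there is no general formula for equilibrium bids, and either auction can raise more revenue [8]. Second-price data nevertheless confine $R_B$ to an interval that we can determine exactly.

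**Assumption 2.**

1. *The $n\ge2$ bidders have private values $U_i\ge0$ with an arbitrary joint law, and $0<E\max_iU_i<\infty$.*
2. *Under a common prior, each bidder observes her own value and an arbitrary further signal.*
3. *Bids in Exchange A are truthful. In Exchange B, a bidder may exit or submit any nonnegative bid, and ties among the highest bids are broken by any fixed rule.*

Now $W=EU_{(1)}$, $R_A=EU_{(2)}$ and $S_k(u)=P(U_{(k)}>u)$. For $\varepsilon\in(0,1)$, let $\Phi(\varepsilon)\in(0,1)$ be the solution of $\Phi+(1-\Phi)\log(1-\Phi)=\varepsilon$.

**Theorem 3.** *Under Assumption 2, every Bayesian Nash equilibrium of Exchange B, pure or mixed, satisfies*
$$R_B\ \ge\ \int_0^\infty\Big(S_1(u)-\sqrt{S_1(u)^2-S_2(u)^2}\Big)\mathrm du\ \ge\ W-\sqrt{W^2-R_A^2}. \tag{8}$$
*If $0<R_A<W$ and no bidder bids above her value, then also*
$$R_B\le W\,\Phi(R_A/W). \tag{9}$$
*For every $n\ge2$ and all $0<R_A<W$, each number between $W-\sqrt{W^2-R_A^2}$ and $W\Phi(R_A/W)$ is the revenue of an equilibrium without overbidding, in some market with these values of $W$ and $R_A$.*

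The proof is in Appendix A.3.

**Remark 3.** With private values, Theorem 1 and (8) extend to a reserve price $r$. Replace each value $U$ by $(U-r)_+$ and measure prices in excess of $r$. The proofs are the same, with thresholds below $r$ omitted.

## 7. Conclusions and Future Work

Two averages from a second-price exchange give sharp bounds on first-price revenue without any independence assumption. The worst-case loss is a logarithmic factor for symmetric affiliated bidders. For general private values, the guaranteed revenue is quadratic in $R_A/W$.

Two questions remain open. The first is the exact shape of $\mathcal T_n$ for $n\ge3$, where we have proved only asymptotic sharpness. The second is the best bound given the entire functions $S_1$ and $S_2$. Our integral bounds use this information, but we have shown sharpness only in terms of the two means.

## Appendix A. Proofs of Main Results

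### Appendix A.1. Proof of Theorem 1

For $t\in(\underline x,\overline x)$, define
$$m_1(t)=P(X_{(1)}>t),\quad m_2(t)=P(X_{(2)}>t),\quad m_B(t)=n\int_t^{\overline x}G(x,x)\big(1-L(t\mid x)\big)\,\mathrm dx.$$
By (2) and Fubini's theorem,
$$(W,R_A,R_B)=\beta(\underline x)\,(1,1,1)+\int_{\underline x}^{\overline x}\big(m_1(t),m_2(t),m_B(t)\big)\,\mathrm d\beta(t). \tag{10}$$

Fix $t$ and $\tau$, and let $M$ be as in Lemma 1. Since $f>0$, we have $M>0$ on $(t,\overline x]$, and $M(\overline x)=m_2(t)$. On $[t,\overline x]$, put
$$w(x)=\sqrt{M(x)/m_2(t)},\qquad a(x)=\frac{nG(x,x)}{2m_2(t)}.$$
The functions $a$ and $h$ are positive and continuous there, because $t>\underline x$. Since $g(x,x)=h(x)G(x,x)$, the two inequalities of Lemma 1 are exactly (4). Apply Lemma 2 with $q(x)=\kappa L(t\mid x)$. As $1-q=\kappa\,\big(c(\tau)+1-L(t\mid x)\big)$, inequality (5) becomes
$$\kappa\big(c(\tau)\,m_1(t)+m_B(t)\big)\ge(1-\omega^2)\,m_2(t).$$
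Equivalently, $m_B(t)\ge s(\tau)m_2(t)-c(\tau)m_1(t)$. Maximizing over $\tau$ gives
$$m_B(t)\ge m_1(t)\,\Psi\big(m_2(t)/m_1(t)\big).$$

Insert this into (10) and substitute $u=\beta(t)$, so that $m_k(t)=S_k(u)$. For $u<\beta(\underline x)$ we have $S_1(u)=S_2(u)=1$, and $\Psi(1)=1$. This proves the first inequality of the theorem.

For the second, note that $S_1\Psi(S_2/S_1)\ge s(\tau)S_2-c(\tau)S_1$ for each $\tau$. The right side integrates to $s(\tau)R_A-c(\tau)W$. Maximizing over $\tau$ completes the proof. □

### Appendix A.2. Proof of Theorem 2

All the markets we need come from one construction.

**Lemma 3.** *Let $n\ge2$ and $\alpha>0$, and let $\rho:[0,1]\to(0,\infty)$ be continuous and nonincreasing. Define*
$$a(x)=\rho(x)+(x+\alpha)^{n-1},\qquad h_0(x)=\frac{(n-1)(x+\alpha)^{n-2}}{a(x)},$$
$$\mu_1=n\int_0^1a\,\mathrm dx,\qquad \mu_2=n\int_0^1\big[(x+\alpha)^{n-1}-\alpha^{n-1}\big]\mathrm dx,\qquad \mu_B=n\int_0^1a(x)\Big(1-e^{-\int_0^xh_0}\Big)\mathrm dx.$$
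*Then $(\mu_2/\mu_1,\mu_B/\mu_1)\in\mathcal T_n$. This point is a limit of markets with private values that are i.i.d. conditional on a binary state.*

*Proof.* For small $\eta>0$, there is a continuous nonincreasing probability density $f_\eta$ on $[-\alpha,1]$ that is affine on $[-\alpha,0]$ and equals $\eta\rho$ on $[0,1]$. Let $F_\eta$ be its distribution function. Give the signals the density
$$f(\mathbf x)=\frac1{Z_\eta}\Big(1+\frac1\eta\prod_{i=1}^nf_\eta(x_i)\Big),\qquad \mathbf x\in[-\alpha,1]^n,$$
where $Z_\eta$ is the normalizing constant. This is a mixture of two i.i.d. laws, and it is symmetric, continuous and positive. Its logarithm is a convex function of $\sum_i\log f_\eta(x_i)$, whose terms are all nonincreasing. So $\log f$ is supermodular, and the signals are affiliated.

For $x,y\in[0,1]$, formula (1) gives
$$Z_\eta G(x,y)=(y+\alpha)^{n-1}+\rho(x)F_\eta(y)^{n-1},$$
$$Z_\eta g(x,x)=(n-1)\big[(x+\alpha)^{n-2}+\eta\rho(x)^2F_\eta(x)^{n-2}\big].$$
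As $\eta\to0$, $F_\eta\to1$ uniformly on $[0,1]$. Hence $Z_\eta G(x,x)\to a(x)$ and $h\to h_0$ uniformly on $[0,1]$. Since $m_2(0)=n\int_0^1[G(x,x)-G(x,0)]\,\mathrm dx$, we obtain
$$Z_\eta\,\big(m_1(0),m_2(0),m_B(0)\big)\to(\mu_1,\mu_2,\mu_B).$$

Now fix $\eta$ and give bidder $i$ the private value $\beta(X_i)$. Here $\beta$ is continuous and strictly increasing, with $\beta(-\alpha)=0$ and $\beta(1)=1$. Let the measure $\mathrm d\beta$ converge weakly to the point mass at $0$. The functions $m_1,m_2,m_B$ do not depend on $\beta$, are bounded, and are continuous at $0$. By (10), $(W,R_A,R_B)\to(m_1(0),m_2(0),m_B(0))$. Letting $\eta\to0$ finishes the proof. □

**Part 1.** Theorem 1 and Proposition 1.3 show that $\mathcal T_2$ lies in the stated set, which is closed.

For the reverse inclusion, take $n=2$ in Lemma 3. Then $\mu_2=1$ and $h_0=1/a$. Since $\alpha$ can be arbitrarily small, every continuous $a$ for which $a(x)-x$ is positive and nonincreasing is allowed. By uniform approximation, we may also let $a(x)-x$ vanish on part of the interval, provided that $a(0)>0$.

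Fix $\tau>1$ and put $\gamma=\omega(1-\omega)$, so that $\omega/\gamma=\tau$. Define
$$a_\tau(x)=\begin{cases}\gamma\big(1+(\tau-1)e^{\tau-x/\gamma}\big),&0\le x\le\omega,\\ x,&\omega\le x\le1.\end{cases}$$
The first branch is decreasing and equals $\gamma\tau=\omega$ at $x=\omega$. So $a_\tau$ is allowed. Differentiation shows that $q(x)=\kappa\exp(-\int_0^x1/a_\tau)$ is given by
$$q(x)=\frac1{1+c(\tau)e^{x/\gamma}}\ \text{ on }[0,\omega],\qquad q(x)=\frac{\omega^2}{x}\ \text{ on }[\omega,1].$$
On $[0,\omega]$ we have $a_\tau(1-q)=\gamma$. Therefore
$$\int_0^1a_\tau(1-q)\,\mathrm dx=\gamma\omega+\frac{1-\omega^2}{2}-\omega^2(1-\omega)=\frac{1-\omega^2}{2}.$$
This is equality in (5), and it says that $\mu_B=s(\tau)-c(\tau)\mu_1$. Direct integration gives
$$\begin{aligned}\mu_1&=Q(\tau):=\frac{2\tau-1}{\tau^2}+\frac{2(\tau-1)^2\big(1+(\tau-1)e^\tau\big)}{\tau^4},\\ \mu_B&=J(\tau):=\frac{2\tau-1}{\tau^2}-\frac{2(\tau-1)\big(\tau-1+e^{-\tau}\big)}{\tau^4}.\end{aligned} \tag{11}$$

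The point $(1/Q,J/Q)$ belongs to $\mathcal T_2$, so it lies on or above the graph of $\Psi$. It also lies on the line $y=s(\tau)\varepsilon-c(\tau)$, which is on or below that graph. Hence
$$\Psi\big(1/Q(\tau)\big)=J(\tau)/Q(\tau). \tag{12}$$
The function $Q$ is continuous, and $Q=2\int_0^1a_\tau>1$. It tends to $1$ as $\tau\downarrow1$ and to $\infty$ as $\tau\to\infty$. So every $\varepsilon\in(0,1)$ equals $1/Q(\tau)$ for some $\tau$.

It remains to fill the interval $[\Psi(\varepsilon),\varepsilon]$. Let $d=(Q(\tau)-1)/2$ and consider
$$a(x)=(1-\lambda)\,a_\tau(x)+\lambda\,(x+d),\qquad 0\le\lambda\le1.$$
Each of these functions is allowed and has $\mu_1=Q(\tau)$. At $\lambda=1$ we have $\exp(-\int_0^x1/a)=d/(x+d)$, so $\mu_B=1=\mu_2$. Since $\mu_B$ is continuous in $\lambda$, the whole interval is covered. The points $(0,0)$ and $(1,1)$ follow by closure.

**Part 2.** By (11), $\log Q(\tau)\sim\tau$ and $J(\tau)\sim2/\tau$ as $\tau\to\infty$. Likewise, $Q(\tau)-1\sim(\tau-1)^2$ and $1-J(\tau)\sim2(\tau-1)/e$ as $\tau\downarrow1$. If $\varepsilon=1/Q(\tau)$, then $\varepsilon\to0$ forces $\tau\to\infty$, and $\varepsilon\to1$ forces $\tau\to1$. Both claims now follow from (12).

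**Part 3.** For $k\ge1$, put
$$\alpha=(n-1)k,\qquad \nu=(n-1)\alpha^{n-2},\qquad a(x)=3k\nu\,e^{k(1-x)}.$$
On $[0,1]$ we have $(x+\alpha)^{n-1}\le k\nu e^{1/k}<3k\nu$. So $\rho=a-(x+\alpha)^{n-1}$ is positive and decreasing, and Lemma 3 applies. Also $\nu\le ah_0\le\nu e^{1/k}$. It follows that
$$\mu_1=3n\nu(e^k-1),\qquad \frac{n\nu}{2}\le\mu_2\le\frac{n\nu e^{1/k}}{2}.$$
Using $1-e^{-z}\le z$, we also get
$$\mu_B\le n\nu e^{1/k}\int_0^1\!\!\int_0^x\frac{a(x)}{a(y)}\,\mathrm dy\,\mathrm dx\le\frac{n\nu e^{1/k}}{k}.$$
Let $(\varepsilon_k,y_k)=(\mu_2/\mu_1,\mu_B/\mu_1)$. Then $\log(1/\varepsilon_k)=k+O(1)$ and $y_k\le2e^{1/k}\varepsilon_k/k$. Part 2 gives $\limsup y_k/\Psi(\varepsilon_k)\le1$, and Theorem 1 gives $y_k\ge\Psi(\varepsilon_k)$. Passing to a subsequence makes $\varepsilon_k$ decreasing. □

### Appendix A.3. Proof of Theorem 3

**The deviations.** Fix $\sigma_0\in(0,1)$ and a measurable function $\sigma:[0,\infty)\to[\sigma_0,1]$. For $\lambda\ge1$, define
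$$x_\lambda(u)=\int_0^u\big(1-\lambda\sigma(t)\big)_+\,\mathrm dt.$$
Then $0\le x_\lambda(u)\le u$. This quantity is nondecreasing in $u$, is continuous and nonincreasing in $\lambda$, and vanishes for $\lambda\ge1/\sigma_0$.

Consider the following deviation by bidder $i$. If $x_\lambda(U_i)>0$ and she would have exited or bid less than $x_\lambda(U_i)$, she bids $x_\lambda(U_i)$. Otherwise she acts as before.

Let $p$ be the equilibrium price, with $p=0$ if the item is unsold. If bidder $i$ was the winner, the deviation costs her $(x_\lambda(U_i)-p)_+$. If she was not, it gains her at least $(U_i-x_\lambda(U_i))\,\mathbb I\{x_\lambda(U_i)>p\}$, which is nonnegative. Define the integrated gain and cost
$$H(u,p)=\int_1^\infty\big(u-x_\lambda(u)\big)\,\mathbb I\{x_\lambda(u)>p\}\,\mathrm d\lambda,\qquad K(u,p)=\int_1^\infty\big(x_\lambda(u)-p\big)_+\,\mathrm d\lambda.$$
Both lie in $[0,u/\sigma_0]$.

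Let $y$ be the winner's value, with $y=0$ if the item is unsold. Let $z$ be the highest value among the bidders who do not win. Equilibrium payoffs are finite, since exit is available, and no deviation is profitable. Integrating over $\lambda$, summing over bidders, and keeping only one loser's gain, we get
$$E\big[H(z,p)-K(y,p)\big]\le0. \tag{13}$$

**Two pointwise inequalities.** We claim that, for all $u,p\ge0$,
$$p+H(u,p)-K(u,p)\ge x_1(u). \tag{14}$$
Write $\{\lambda\ge1:x_\lambda(u)>p\}=[1,\Lambda)$, with $\Lambda=1$ if the set is empty. In either case $p\ge x_\Lambda(u)$. The left side of (14) equals $\Lambda p+\int_1^\Lambda(u-2x_\lambda(u))\,\mathrm d\lambda$, so it is at least
$$\int_0^u\Big[\Lambda\big(1-\Lambda\sigma(t)\big)_++\int_1^\Lambda\Big(1-2\big(1-\lambda\sigma(t)\big)_+\Big)\mathrm d\lambda\Big]\mathrm dt.$$
The bracket equals $1-\sigma(t)$ at $\Lambda=1$. Its derivative in $\Lambda$ is $0$ for $\Lambda<1/\sigma(t)$ and $1$ for $\Lambda>1/\sigma(t)$. So it is always at least $1-\sigma(t)$, which proves (14).

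Next, $K$ is nondecreasing in its first argument. For $u'\ge u$,
$$K(u',p)-K(u,p)\le\int_1^\infty\big(x_\lambda(u')-x_\lambda(u)\big)\,\mathrm d\lambda=\int_u^{u'}\frac{(1-\sigma(t))^2}{2\sigma(t)}\,\mathrm dt. \tag{15}$$

**The lower bound.** Whether or not the allocation is efficient, $z\ge U_{(2)}$ and $\max(y,z)\le U_{(1)}$. Apply (14) at $u=z$. Then use (15) if $y>z$, and the monotonicity of $K$ if $y\le z$. This gives
$$p+H(z,p)-K(y,p)\ge\int_0^{U_{(2)}}(1-\sigma)\,\mathrm dt-\int_{U_{(2)}}^{U_{(1)}}\frac{(1-\sigma)^2}{2\sigma}\,\mathrm dt.$$
Taking expectations and using (13),
$$R_B\ge\int_0^\infty\Big[S_1-\frac{\sigma(S_1+S_2)}{2}-\frac{S_1-S_2}{2\sigma}\Big]\mathrm dt.$$
Choose
$$\sigma(t)=\max\Big\{\sigma_0,\ \sqrt{\frac{S_1(t)-S_2(t)}{S_1(t)+S_2(t)}}\Big\},$$
with $\sigma(t)=1$ where $S_1(t)=0$. The integrand is concave in $\sigma$, vanishes at $\sigma=1$, and is largest at the square root. So it is nonnegative and increases to $S_1-\sqrt{S_1^2-S_2^2}$ as $\sigma_0\downarrow0$. Monotone convergence gives the first inequality in (8). The second follows from the Cauchy–Schwarz inequality:
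$$\int_0^\infty\sqrt{(S_1-S_2)(S_1+S_2)}\,\mathrm dt\le\sqrt{(W-R_A)(W+R_A)}.$$

**The upper bound.** Let $\varepsilon=R_A/W$, $\theta=1-\Phi(\varepsilon)$ and $\ell=\log(1/\theta)$, so that $1-\theta-\varepsilon=\theta\ell$. Following [12], let bidder $i$ deviate to a random bid with density $1/(\ell(U_i-x))$ on $[0,(1-\theta)U_i]$. She exits if $U_i=0$.

This deviation always has a nonnegative payoff. When she has the highest value, her rivals bid at most $U_{(2)}$, so its payoff is at least $((1-\theta)U_{(1)}-U_{(2)})/\ell$. The bidders' total equilibrium surplus is therefore at least $((1-\theta)W-R_A)/\ell=\theta W$. It is also at most $W-R_B$. This proves (9).

**Attainment.** By scaling, assume that $W=1$ and $R_A=\varepsilon$. Example 2 with $\sigma^2=(1-\varepsilon)/(1+\varepsilon)$ attains the lower endpoint.

For the upper endpoint, let bidder 1 have value $1$ and bid $1-\theta$. Let bidder 2 have a value with law $\Gamma_\theta$ and bid that value. Bidder 1 earns $\theta$ and cannot earn more. Bidder 2 cannot win at a price below her value. So this is an equilibrium, with $R_A=1-\theta+\theta\log\theta=\varepsilon$ and $R_B=1-\theta=\Phi(\varepsilon)$.

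A public lottery between the two markets attains every intermediate revenue. For $n>2$, add bidders who have value zero and exit. □
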